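\documentclass[12pt,letterpaper]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\rc}{\rho_{\mathrm{cen}}}
\newcommand{\rd}{\rho_{\mathrm{dec}}}
\newcommand{\rs}{\rho_{\mathrm{sdp}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Decentralized Feedback Matches the Centralized Size-independent Decay Rate for Linear Subsystems on Switching Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passivity-based schemes stabilize large-scale systems by solving one small semidefinite program per subsystem. When such a program is infeasible, it is unclear whether the program, the decentralized architecture or the plant is at fault. We answer this question for discrete-time linear subsystems of finitely many types, diffusively coupled over arbitrarily switching undirected graphs with bounded weighted degrees. We compare decay rates whose overshoot constant is independent of the network. We prove that static piecewise linear feedback from the local state has the same optimal rate as arbitrary centralized controllers which observe all states and all past graphs. If the coupling outputs are scalar, or if all subsystems are identical, this rate is given by local semidefinite programs and linear gains suffice. In these two cases we also bound the advantage of centralized control in finite networks, with no restriction on the overshoot. For heterogeneous subsystems with $m$ coupling outputs, programs with shared multipliers lose a factor of at most $\sqrt{2m}$ in the rate, and can lose $\sqrt{m}$.
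\end{abstract}

\section{Introduction}

Passivity allows the stability of a network to be deduced from properties of its subsystems. Aboudonia, Martinelli and Lygeros \cite{aml} used it for decentralized synthesis in discrete time. In their scheme, every subsystem passivates a virtual output by solving a semidefinite program, and the feasibility of all programs implies stability on a fixed graph. They left varying topologies as future work. Their conditions were relaxed in \cite{mal}, where the feedthrough of the virtual output is bounded by $1/(2d_i)$ for a subsystem of weighted degree $d_i$, and a data-driven version was given in \cite{nakano}. The same bound appears in continuous-time synchronization \cite{pm} (see also \cite{pros}). Multiplier-based designs for switching graphs are also available (e.g.\ see \cite{hew}). These designs rest on sufficient conditions, so their failure does not rule out other controllers. Moreover, certificates based on local information can be unavoidably conservative \cite{peng}.

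In this paper, we replace the sufficient condition of \cite{aml} with an exact characterization of the best decay rate. We consider networks built from finitely many types of linear subsystems, on undirected graphs which switch arbitrarily within given degree bounds. We show that if centralized controllers achieve a rate uniformly over these networks, then static local laws achieve every slower rate. The centralized controllers may be nonlinear, have unlimited memory and be tailored to the network. If they also know the present graph, the conclusion still holds provided that each subsystem measures its own coupling input.

We then ask when the local laws can be found by semidefinite programming. For scalar coupling outputs, as in DC microgrids, our program is the passivity condition of \cite{mal} with a decay rate added. The new fact is that no centralized controller can improve on it. For identical subsystems with vector outputs, the program becomes exact once a skew-symmetric multiplier is included. It then tolerates degrees larger than those allowed in \cite{aml,mal} by an unbounded factor. For heterogeneous subsystems with vector outputs, we determine its worst-case loss up to a factor of $\sqrt2$. In this last case, our result on near-optimal local laws is an existence result, and the laws depend on all the types.

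Several related converse results are known. Symmetric and skew-symmetric scalings are lossless for robustness analysis against time-varying self-adjoint operators \cite{mif}, and nonlinear control does not improve robustness against unstructured dynamic uncertainty \cite{pt}. Here, the destabilizing uncertainty has to be a memoryless finite graph with nonnegative weights. For switched linear systems, memory is not needed for stabilization \cite{lima}, but the resulting static law uses the whole state. Symmetric decentralized policies are near-optimal in large stochastic teams which share the mean field \cite{ssy}, and we borrow the use of exchangeability and convexity from that literature \cite{sy}. Our coupling is adversarial, however, and our laws receive no aggregate information. Note that our converse results rely on switching and on repeated types. They do not apply to one fixed graph, where frequency-dependent multipliers can also be used (e.g.\ see \cite{pates}).

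Section 2 describes the networks and the controllers to be compared. Section 3 develops the synthesis conditions and proves the main theorem. Section 4 compares the conditions on analytical examples, and Section 5 concludes.

\section{Problem Formulation}

We are given $s$ types of subsystems. Type $i\in\{1,\dots,s\}$ consists of real matrices $A_i\in\R^{n_i\times n_i}$, $B_i$, $F_i\in\R^{n_i\times m}$ and $C_i\in\R^{m\times n_i}$ and a degree bound $d_i>0$. After deleting redundant inputs, we may assume that the columns of $B_i$, if any, are linearly independent. Controllability is not assumed.

A \emph{network} is a finite collection of subsystems in which each type may occur any number of times. We index types by $i,j$ and subsystems by $a,b$, and write $A_a$, $d_a$, etc.\ for the data of the type of subsystem $a$. The dynamics are those of \cite{aml} with time-varying weights,
\begin{equation}\label{dyn}
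x_a^+=A_ax_a+B_au_a+F_av_a,\quad y_a=C_ax_a,\quad v_a=\sum_{b\neq a}l_{ab}(t)(y_b-y_a).
\end{equation}
The weights are \emph{admissible} if $l_{ab}(t)=l_{ba}(t)\geq0$ and $\sum_{b\neq a}l_{ab}(t)\leq d_a$ at all times. In particular, subsystems may be disconnected and reconnected at will.

Let $W_{ab}=l_{ab}/d_a$ for $b\neq a$ and $W_{aa}=1-\sum_{b\neq a}W_{ab}$. Then $W$ is a stochastic matrix with $d_aW_{ab}=d_bW_{ba}$. Defining $\bar A_i=A_i-d_iF_iC_i$, $\bar F_i=d_iF_i$ and $f_i(x,u,w)=\bar A_ix+B_iu+\bar F_iw$, we can write \eqref{dyn} as
\begin{equation}\label{dynw}
x_a^+=f_a(x_a,u_a,w_a),\qquad w_a=y_a+\frac{v_a}{d_a}=\sum_bW_{ab}y_b.
\end{equation}
We denote the global state and input by $x(t)$ and $u(t)$. The Euclidean norm is $|\cdot|$, and $|\xi|_E^2=\xi^\top E\xi$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm and $\langle X,Y\rangle=\operatorname{trace}(X^\top Y)$.

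A \emph{centralized controller} chooses $u(t)$ as an arbitrary function of $t$, the states $x(0),\dots,x(t)$ and the weights at times $0,\dots,t-1$. It may be designed separately for each network. A \emph{decentralized controller} has the form
\begin{equation}\label{law}
u_a=k_a(x_a),
\end{equation}
where the laws $k_1,\dots,k_s$ are the same in all networks. We require each $k_i$ to be continuous, odd, and linear on each of finitely many polyhedral cones covering $\R^{n_i}$. Our aim is to compare the two classes in the following sense.

\begin{definition}\label{def}
A class of controllers achieves the rate $\rho>0$ if there are a constant $c$ and a choice of controllers from the class such that
\begin{equation}\label{rate}
|x(t)|\leq c\rho^t|x(0)|,\quad t\geq0,
\end{equation}
for all networks, initial states and admissible weights. The infima of the rates achieved by centralized and by decentralized controllers are denoted by $\rc$ and $\rd$ respectively.
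\end{definition}

Clearly $\rc\leq\rd$. The networks can be exponentially stabilized with constants independent of their size exactly when $\rc<1$.

\section{Control Synthesis}

In this section, we show that
\begin{enumerate}
\item[(I)] an inequality involving two subsystems at a time guarantees a rate in every network, and can be satisfied at every rate above $\rc$;
\item[(II)] a semidefinite program yields linear gains when it is feasible, and yields lower bounds for all controllers when it is not.
\end{enumerate}

We start with (I). A \emph{certificate of rate} $\rho$ consists of laws $k_i$ as in \eqref{law} and storage functions $V_i$, each the square of a norm on $\R^{n_i}$, such that
\begin{equation}\label{pair}
V_i\big(f_i(x,k_i(x),C_jx')\big)+V_j\big(f_j(x',k_j(x'),C_ix)\big)\leq\rho^2\big(V_i(x)+V_j(x')\big)
\end{equation}
for all types $i,j$ and all $x\in\R^{n_i}$, $x'\in\R^{n_j}$. This inequality bounds the energy of two subsystems which exchange their outputs.

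\begin{lemma}\label{lem:pair}
Under the laws of a certificate of rate $\rho$, every network with admissible weights satisfies
\begin{equation}\label{lyap}
\sum_ad_aV_a(x_a^+)\leq\rho^2\sum_ad_aV_a(x_a),
\end{equation}
so these laws achieve the rate $\rho$. If $W$ in \eqref{dynw} is replaced by any symmetric matrix $Q$ with $\|Q\|_F\leq1$, then $\sum_aV_a(x_a^+)\leq\rho^2\sum_aV_a(x_a)$.
\end{lemma}

\begin{proof}
By convexity, the left side of \eqref{lyap} is at most $\sum_{a,b}d_aW_{ab}V_a(f_a(x_a,k_a(x_a),y_b))$. Since $d_aW_{ab}$ is symmetric in $a,b$, averaging the terms $(a,b)$ and $(b,a)$ and using \eqref{pair} gives \eqref{lyap}. There are finitely many types, so \eqref{rate} follows with $c$ independent of the network.

For the second claim, write $Q=Q^+-Q^-$ using the entrywise positive and negative parts. The symmetric matrix $Q^++Q^-$ has spectral radius at most $\|Q\|_F\leq1$. The Perron vectors of its irreducible blocks form a positive vector $\sigma$ with $(Q^++Q^-)\sigma\leq\sigma$. By adding the same nonnegative diagonal matrix to $Q^+$ and $Q^-$, we may assume equality. Let $\tilde x_a=x_a/\sigma_a$. Then $w_a/\sigma_a$ is the convex combination of the vectors $\pm C_b\tilde x_b$ with weights $Q^\pm_{ab}\sigma_b/\sigma_a$. Homogeneity and convexity give
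\[
\sum_aV_a(x_a^+)\leq\sum_{a,b,\pm}\sigma_a\sigma_bQ^\pm_{ab}\,V_a\big(f_a(\tilde x_a,k_a(\tilde x_a),\pm C_b\tilde x_b)\big).
\]
Replacing $x'$ by $-x'$ shows that \eqref{pair} also holds with both outputs negated. Averaging as before bounds the right side by $\rho^2\sum_a\sigma_a^2V_a(\tilde x_a)=\rho^2\sum_aV_a(x_a)$.
\end{proof}

To extract a certificate from centralized controllers, we let subsystems exchange outputs in pairs and record whom they have met. The sets of \emph{histories} are
\[
\cH_0=\{(i,x):1\leq i\leq s,\ x\in\R^{n_i}\},\qquad\cH_{t+1}=\cH_t\times\cH_t.
\]
The history $(i,x)$ has type $i$, and $(h,g)$ has the type of $h$. Assigning an input $u_h$ to every history determines the states
\begin{equation}\label{tree}
x_{(i,x)}=x,\qquad x_{(h,g)}=f_i(x_h,u_h,C_jx_g),
\end{equation}
where $i$ and $j$ are the types of $h$ and $g$. Each $x_h$ is an affine function of finitely many inputs. Note that
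\begin{equation}\label{self}
B_iu_h=x_{(h,h)}-A_ix_h,
\end{equation}
so bounds on the states give bounds on the inputs. We write $\lambda h$ for the history obtained by multiplying all initial states in $h$ by $\lambda$.

\begin{lemma}\label{lem:tree}
Assume that centralized controllers achieve the rate $\rho_0$, and let $\rho_1>\rho_0$. Then there exist a constant $\beta$, inputs $u_h$ and scalars $\pi_h$ such that
\begin{subequations}\label{pot}
\begin{align}
\pi_h&\leq\beta|x_h|^2, && h\in\cH_0,\label{pota}\\
\rho_1^{-2t}|x_h|^2&\leq\pi_h, && h\in\cH_t,\ t\geq0,\label{potb}\\
\pi_{(h,g)}+\pi_{(g,h)}&\leq\pi_h+\pi_g, && h,g\in\cH_t,\ t\geq0.\label{potc}
\end{align}
\end{subequations}
Moreover, they can be chosen so that $u_{\lambda h}=\lambda u_h$ and $\pi_{\lambda h}=\lambda^2\pi_h$ for all real $\lambda\neq0$.
\end{lemma}

\begin{proof}
Let $c$ be the constant in \eqref{rate}, $c_1=2\max_id_i/\min_id_i$ and $\beta=c_1c^2/(1-\rho_0^2/\rho_1^2)$. Fix a horizon $T\geq1$ and a nonempty finite set $\cK_0\subset\cH_0$, and let $\cK_{t+1}=\cK_t\times\cK_t$. A \emph{flow} $\mu$ is a sequence of probability vectors $\mu_t$ on $\cK_t$, $0\leq t\leq T$, such that
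\[
\mu_{t+1}(h,g)=\mu_{t+1}(g,h),\qquad\sum_g\mu_{t+1}(h,g)=\mu_t(h).
\]
The flows form a rational polytope. It contains the uniform flow, so its relative interior consists of the strictly positive flows. For inputs $u=(u_h)$ on $\cK_0,\dots,\cK_{T-1}$, define
\[
J(\mu,u)=\sum_{t=0}^T\rho_1^{-2t}\sum_{h\in\cK_t}\mu_t(h)|x_h|^2-\beta\sum_{h\in\cK_0}\mu_0(h)|x_h|^2 .
\]
This function is linear in $\mu$ and convex in $u$.

First, we show that $\inf_uJ(\mu,u)\leq0$ for every positive rational flow. Choose $N_c$ such that all the numbers $N_c\mu_t(h)$ are even integers. For $\delta\geq\max_id_i$, let $r_i=\lceil\delta/d_i\rceil$, so that $r_i/r_j\leq c_1$. We build a network of $N_c$ clusters. For each $h=(i,x)\in\cK_0$, exactly $N_c\mu_0(h)$ clusters carry the label $h$, and each of them consists of $r_i$ subsystems of type $i$ with initial state $x$.

At time $t<T$, we pair the clusters at random. The pairing is uniform among those in which, for all $h,g\in\cK_t$, exactly $N_c\mu_{t+1}(h,g)$ clusters labelled $h$ have a partner labelled $g$. Such pairings exist because these numbers are symmetric, even and have the correct sums. A cluster labelled $h$ with a partner labelled $g$ receives the new label $(h,g)$. Paired clusters of types $i$ and $j$ are joined by a complete bipartite graph with weights $\delta/(r_ir_j)$. These weights are admissible, since a subsystem of type $i$ has weighted degree $\delta/r_i\leq d_i$.

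Apply the centralized controller of this network. For $h\in\cK_t$, let $\hat x_h$ and $\hat u_h$ be the expected averages of $x_a(t)$ and $u_a(t)$ over the subsystems labelled $h$. Given the earlier pairings, $x(t)$ and $u(t)$ are determined, and all clusters labelled $h$ are equally likely to receive the label $(h,g)$. The partners of the clusters which receive this label are exactly those which receive $(g,h)$. Averaging \eqref{dyn} therefore yields
\begin{equation}\label{avg}
\hat x_{(h,g)}=A_i\hat x_h+B_i\hat u_h+\frac{\delta}{r_i}F_i(C_j\hat x_g-C_i\hat x_h).
\end{equation}
By Jensen's inequality and \eqref{rate},
\begin{equation}\label{jensen}
\sum_{h\in\cK_t}\mu_t(h)|\hat x_h|^2\leq\frac{\mathbb{E}|x(t)|^2}{N_c\min_ir_i}\leq c_1c^2\rho_0^{2t}\sum_{h\in\cK_0}\mu_0(h)|x_h|^2 .
\end{equation}
Now let $\delta\to\infty$, so that $\delta/r_i\to d_i$. The vectors $\hat x_h$ stay bounded because $\mu$ is positive, and so do the $\hat u_h$ by \eqref{avg} with $g=h$. Any limit point satisfies \eqref{tree} and the bound \eqref{jensen}. Summing this bound with weights $\rho_1^{-2t}$ gives $J(\mu,u)\leq0$.

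Next, we find one $u$ that works for all flows. The function $\phi(\mu)=\inf_uJ(\mu,u)$ is finite and concave. It is thus continuous on the positive flows, and hence nonpositive there. For any flow $\mu$ and positive flow $\mu'$,
\[
(1-\epsilon)\phi(\mu)+\epsilon\phi(\mu')\leq\phi\big((1-\epsilon)\mu+\epsilon\mu'\big)\leq0,\quad0<\epsilon<1,
\]
so $\phi(\mu)\leq0$. Since the set of flows is compact and convex, the minimax theorem \cite{sion} gives $\inf_u\max_\mu J(\mu,u)=\max_\mu\phi(\mu)\leq0$. The infimum is attained because $J(\mu',\cdot)$ is coercive by \eqref{self}. Fix $u$ with $J(\mu,u)\leq0$ for all flows.

For $h\in\cK_t$, let $e_h=\rho_1^{-2t}|x_h|^2$. Consider the following linear inequalities in $\pi$,
\begin{equation}\label{farkas}
\begin{aligned}
\pi_h&\leq\beta|x_h|^2, && h\in\cK_0,\\
\pi_{(h,g)}+\pi_{(g,h)}+e_h+e_g&\leq\pi_h+\pi_g, && h,g\in\cK_t,\ t<T,\\
e_h&\leq\pi_h, && h\in\cK_T.
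\end{aligned}
\end{equation}
Attach nonnegative multipliers $\mu_0(h)$ to the first line and $\frac12\mu_{t+1}(h,g)$ to the second. The latter may be taken symmetric, since $(h,g)$ and $(g,h)$ give the same inequality. The variables $\pi$ cancel in the weighted sum exactly when the third line has multipliers $\mu_T(h)$ and $\mu$ is a nonnegative multiple of a flow. The sum then reads $J(\mu,u)\leq0$, which is true. By Farkas' lemma, \eqref{farkas} has a solution. Taking $g=h$ and arguing backwards from $T$ gives $\pi_h\geq e_h$ at every level. Hence \eqref{pot} holds on $\cK_0,\dots,\cK_T$.

Finally, we pass to all histories. The inequalities \eqref{pot} imply $0\leq\pi_h\leq\bar\pi_h$, where $\bar\pi_{(i,x)}=\beta|x|^2$ and $\bar\pi_{(h,g)}=\bar\pi_h+\bar\pi_g$. By \eqref{potb} and \eqref{self}, they also bound $u_h$ by a number depending only on $h$. The solutions found above, extended by zero, thus lie in one product of compact sets, which is compact. Each inequality in \eqref{pot} defines a closed convex set, and any finitely many of them are covered by some choice of $\cK_0$ and $T$. Hence the solutions of \eqref{pot} form a nonempty compact convex set. The commuting continuous linear maps
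\[
(u_h,\pi_h)_h\mapsto(\lambda^{-1}u_{\lambda h},\lambda^{-2}\pi_{\lambda h})_h,\quad\lambda\neq0,
\]
change the states to $\lambda^{-1}x_{\lambda h}$ and therefore preserve this set. By the Markov--Kakutani theorem, they have a common fixed point in it.
\end{proof}

The inputs $u_h$ depend on the histories of other subsystems, which are not available locally. The next lemma removes this dependence by superposing histories. Its last step is the vertex interpolation of \cite{gc}.

\begin{lemma}\label{lem:cert}
A certificate of rate $\rho$ exists for every $\rho>\rc$.
\end{lemma}

\begin{proof}
Choose $\rc<\rho_0<\rho_1<\rho_2<\rho$ and apply Lemma \ref{lem:tree}. Define
\[
\cS_{i,t}=\operatorname{conv}\{(x_h,u_h,\rho_2^{2t}\pi_h):h\in\cH_t\text{ has type }i\}.
\]
By homogeneity, a history whose initial states all vanish contributes the point $0$. Let $\cS_i$ be the union over $T$ of the Minkowski sums $\cS_{i,0}+\dots+\cS_{i,T}$. This set is convex and invariant under $(x,u,p)\mapsto(\lambda x,\lambda u,\lambda^2p)$ for real $\lambda$. Define
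\[
V_i(x)=\inf\{p:(x,u,p)\in\cS_i\text{ for some }u\}.
\]
By \eqref{pota}, $V_i(x)\leq\beta|x|^2$. Let $\vartheta=\rho_1^2/\rho_2^2$. By \eqref{potb} and convexity, every $(x_t,u_t,p_t)\in\cS_{i,t}$ satisfies $p_t\geq\vartheta^{-t}|x_t|^2$. The Cauchy--Schwarz inequality then gives $\sum_tp_t\geq(1-\vartheta)|\sum_tx_t|^2$, so $V_i(x)\geq(1-\vartheta)|x|^2$. Since $V_i$ is also convex and $V_i(\lambda x)=\lambda^2V_i(x)$, it is the square of a norm.

Take $(x,u,p)\in\cS_i$ and $(x',u',p')\in\cS_j$. For a common $T$, these points are finite combinations of the generating points of levels $0,\dots,T$, with nonnegative weights $\alpha_h$ and $\alpha'_g$ which sum to one on each level. For $h$ and $g$ on the same level, put the weight $\alpha_h\alpha'_g$ on $(h,g)$. This gives a point of $\cS_{i,1}+\dots+\cS_{i,T+1}\subset\cS_i$, whose state is $f_i(x,u,C_jx')$ by \eqref{tree} and linearity. The same weights on $(g,h)$ give a point of $\cS_j$ with state $f_j(x',u',C_ix)$. Adding the last components and using \eqref{potc} yields
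\begin{equation}\label{sets}
\begin{aligned}
V_i\big(f_i(x,u,C_jx')\big)+V_j\big(f_j(x',u',C_ix)\big)&\leq\sum_{t=0}^T\rho_2^{2t+2}\sum_{h,g\in\cH_t}\alpha_h\alpha'_g(\pi_h+\pi_g)\\
&=\rho_2^2(p+p').
\end{aligned}
\end{equation}

Now choose a polytope $\mathcal P_i=-\mathcal P_i$ with $\{V_i\leq\rho_2^2/\rho^2\}\subset\mathcal P_i\subset\{V_i<1\}$, and triangulate its boundary symmetrically. At each vertex $x$, select $(x,u,p)\in\cS_i$ with $p\leq1$, taking opposite inputs at opposite vertices. Set $k_i(x)=u$ at the vertices and extend $k_i$ linearly on the cone over each simplex. By convexity of $\cS_i$, every boundary point $x$ has $(x,k_i(x),p)\in\cS_i$ for some $p\leq1\leq(\rho/\rho_2)^2V_i(x)$. By scaling, every $x\in\R^{n_i}$ has $(x,k_i(x),p)\in\cS_i$ for some $p\leq(\rho/\rho_2)^2V_i(x)$. Substituting in \eqref{sets} gives \eqref{pair}.
\end{proof}

We now turn to (II). For a given $\rho>0$, consider the linear matrix inequalities
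\begin{equation}\label{lmi}
\begin{bmatrix}
E_i-\bar F_iS\bar F_i^\top & \bar F_iN & \bar A_iE_i+B_iG_i\\
(\bar F_iN)^\top & S & C_iE_i\\
(\bar A_iE_i+B_iG_i)^\top & E_iC_i^\top & \rho^2E_i
\end{bmatrix}\succ0,\quad i=1,\dots,s.
\end{equation}
The local variables are $E_i=E_i^\top$ and $G_i$. The $m\times m$ multipliers $S=S^\top$ and $N=-N^\top$ are common to all types and play the role of the scalings in \cite{mif}. Note that \eqref{lmi} implies $E_i\succ0$ and $S\succ0$. The inequalities are feasible for large $\rho$ and remain feasible when $\rho$ increases. We denote the infimum of the feasible values by $\rs$. It can be computed by bisection.

With $\zeta=\bar F_i^\top\xi$ and $\psi=\bar A_i^\top\xi+C_i^\top\eta$, the quadratic form of \eqref{lmi} at the vector $(\xi,\eta,-\chi)$ is
\begin{equation}\label{form}
\xi^\top E_i\xi+\rho^2\chi^\top E_i\chi-2\psi^\top E_i\chi-2\xi^\top B_iG_i\chi+\eta^\top S\eta-\zeta^\top S\zeta+2\zeta^\top N\eta.
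\end{equation}
Sufficiency follows from a standard multiplier argument. For directed graphs we use Perron weights as in \cite{pm}.

\begin{lemma}\label{lem:lmi}
If \eqref{lmi} holds, then the gains $K_i=G_iE_i^{-1}$ satisfy \eqref{lyap} with $V_i(x)=x^\top E_i^{-1}x$ and achieve the rate $\rho$. If moreover $N=0$, the closed-loop matrix has spectral radius at most $\rho$ on every fixed directed graph with $l_{ab}\geq0$ and $\sum_{b\neq a}l_{ab}\leq d_a$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the closed-loop matrix. For a global vector $\xi$, let $\zeta_a=\bar F_a^\top\xi_a$ and $\eta_a=\sum_bW_{ba}\zeta_b$. The blocks of $\mathcal A^\top\xi$ are $\xi_a^-=(\bar A_a+B_aK_a)^\top\xi_a+C_a^\top\eta_a$. Taking $\chi=\xi_a^-/\rho^2$ in \eqref{form} gives
\begin{equation}\label{dual}
\rho^{-2}|\xi_a^-|_{E_a}^2\leq|\xi_a|_{E_a}^2+|\eta_a|_S^2-|\zeta_a|_S^2+2\zeta_a^\top N\eta_a.
\end{equation}
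For any positive $\sigma$ with $\sigma^\top W\leq\sigma^\top$, the Cauchy--Schwarz inequality gives $|\eta_a|_S^2\leq\sigma_a\sum_bW_{ba}|\zeta_b|_S^2/\sigma_b$. The row sums of $W$ are at most one, so $\sum_a(|\eta_a|_S^2-|\zeta_a|_S^2)/\sigma_a\leq0$.

For admissible weights, take $\sigma_a=d_a$. Then $W_{ba}/\sigma_a$ is symmetric in $a,b$, so $\sum_a\zeta_a^\top N\eta_a/\sigma_a=0$. Summing \eqref{dual} with weights $1/\sigma_a$ yields $\mathcal A\mathcal E\mathcal A^\top\preceq\rho^2\mathcal E$, where $\mathcal E=\operatorname{diag}(E_a/\sigma_a)$. Equivalently, $\|\mathcal E^{-1/2}\mathcal A\mathcal E^{1/2}\|\leq\rho$, which is \eqref{lyap}.

On a fixed directed graph, $\mathcal A$ is block triangular with one diagonal block per strongly connected component. If $N=0$, the same argument applies to each block, with $\sigma$ a positive left Perron vector of the corresponding block of $W$.
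\end{proof}

To interpret infeasibility, let $q_i=2n_i+m$ and consider an auxiliary system with matrix states $Z_i\in\R^{n_i\times q_i}$ and matrix inputs $U_i$,
\begin{equation}\label{aux}
Z_i^+=\bar A_iZ_i+B_iU_i+\kappa\bar F_i(YR)_i,\qquad Y=[\,C_1Z_1\ \cdots\ C_sZ_s\,].
\end{equation}
Here $R$ is a symmetric matrix of size $\sum_iq_i$, and $(YR)_i$ is the $i^{\text{th}}$ block of columns of $YR$. The columns of the matrices $Z_i$ obey \eqref{dynw} with $\kappa R$ in place of $W$. The next proof factors a dual solution, in the spirit of the proof of the Kalman--Yakubovich--Popov lemma in \cite{rantzer}.

\begin{lemma}\label{lem:dual}
Assume that \eqref{lmi} is infeasible. Let $\mathcal R$ be either the set of symmetric orthogonal matrices or the set of symmetric matrices with $\|R\|_F\leq\sqrt{2m}$. There is a nonzero seminorm $\nu$ such that, for all $Z$, $U$ and $\kappa\in(0,1]$, some $R\in\mathcal R$ gives $\nu(Z^+)\geq\kappa\rho\,\nu(Z)$.
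\end{lemma}

\begin{proof}
The tuples of matrices in \eqref{lmi} form a linear subspace which contains no positive definite tuple. By separation, a nonzero tuple of positive semidefinite matrices is orthogonal to this subspace. Factor its $i^{\text{th}}$ member as $\Omega_i\Omega_i^\top$, where $\Omega_i$ has $q_i$ columns and block rows $\xi_i$, $\eta_i$ and $-\chi_i$. Let $\zeta_i=\bar F_i^\top\xi_i$, $\psi_i=\bar A_i^\top\xi_i+C_i^\top\eta_i$, $\zeta=[\zeta_1\cdots\zeta_s]$ and $\eta=[\eta_1\cdots\eta_s]$. Sum \eqref{form} over all columns and types. The coefficients of $S$, $N$, $G_i$ and $E_i$ must vanish, which gives
\begin{align}
&\eta\eta^\top=\zeta\zeta^\top,\qquad\eta\zeta^\top=\zeta\eta^\top,\label{w1}\\
&B_i^\top\xi_i\chi_i^\top=0,\qquad\xi_i\xi_i^\top+\rho^2\chi_i\chi_i^\top=\psi_i\chi_i^\top+\chi_i\psi_i^\top.\label{w2}
\end{align}
Some $\xi_i$ is nonzero, since otherwise these identities give $\eta=0$ and then $\chi_i=0$ for all $i$.

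By \eqref{w1}, the row spaces of $\zeta+\eta$ and $\zeta-\eta$ are orthogonal. Let $\Pi_+$ and $\Pi_-$ be the orthogonal projections onto them, each of rank at most $m$. Both $R_0=I-2\Pi_-$ and $R_0=\Pi_+-\Pi_-$ satisfy $\zeta R_0=\eta$. The first is orthogonal and the second has Frobenius norm at most $\sqrt{2m}$, so we may take $R_0\in\mathcal R$.

Let $\Pi_i$ be the orthogonal projection onto the row space of $\chi_i$. By \eqref{w2}, $B_i^\top\xi_i\Pi_i=0$ and
\[
\rho^2\xi_i\xi_i^\top=\psi_i\Pi_i\psi_i^\top-(\psi_i\Pi_i-\rho^2\chi_i)(\psi_i\Pi_i-\rho^2\chi_i)^\top\preceq(\psi_i\Pi_i)(\psi_i\Pi_i)^\top.
\]
Hence $\rho\xi_i=\psi_i\Pi_i\Gamma_i$ for some $\Gamma_i$ with $\|\Gamma_i\|\leq1$. The matrix $\Lambda_i=\Pi_i\Gamma_i$ satisfies
\begin{equation}\label{hautus}
\|\Lambda_i\|\leq1,\qquad\psi_i\Lambda_i=\rho\xi_i,\qquad B_i^\top\xi_i\Lambda_i=0.
\end{equation}

Define $\nu(Z)=\max\sum_i\langle\xi_iO_i,Z_i\rangle$, where the maximum is over orthogonal matrices $O_i$. This is a nonzero seminorm. Fix $Z$ and $U$, and let $O_i^*$ attain the maximum. For $O=\operatorname{diag}(O_1,\dots,O_s)$, define
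\[
\Phi_1(O)=\sum_i\langle\xi_iO_i,\bar A_iZ_i+B_iU_i\rangle,\qquad\Phi_2(O)=\langle\eta O,Y\rangle.
\]
Their sum is $\sum_i(\langle\psi_iO_i,Z_i\rangle+\langle B_i^\top\xi_iO_i,U_i\rangle)$. By \eqref{hautus}, it equals $\rho\nu(Z)$ at $O_i=\Lambda_iO_i^*$. The sum is linear in $O$, and every square matrix of norm at most one is a convex combination of orthogonal matrices. Hence $\Phi_1(O)+\Phi_2(O)\geq\rho\nu(Z)$ for some $O$ with orthogonal blocks.

For this $O$, take $R=\pm O^\top R_0O\in\mathcal R$. Then
\[
\sum_i\langle\xi_iO_i,\bar F_i(YR)_i\rangle=\langle\zeta OR,Y\rangle=\pm\Phi_2(O),
\]
so $\nu(Z^+)\geq|\Phi_1(O)\pm\kappa\Phi_2(O)|$. For one of the two signs, this equals $|\Phi_1(O)|+\kappa|\Phi_2(O)|$, which is at least $\kappa\rho\nu(Z)$.
\end{proof}

The matrices $R$ may have negative entries, so they need not describe graphs. The following lemma reproduces all the orthogonal ones, up to a factor close to one, on a common invariant subspace of graphs with $M$ nodes. It combines spherical designs with a classical nonnegative polynomial kernel (see \cite{ff} for a related use of such kernels).

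\begin{lemma}\label{lem:design}
For every $q\geq3$ there is $\gamma_q>0$ with the following property. If $\gamma_qM^{-2/(q-1)}<1$, there exist $\kappa\in[1-\gamma_qM^{-2/(q-1)},1]$ and $\Theta\in\R^{M\times q}$ of rank $q$ such that, for every symmetric orthogonal $R$, some symmetric stochastic matrix $W$ satisfies $W\Theta=\kappa\Theta R$.
\end{lemma}

\begin{proof}
A spherical $\ell$-design is a finite family of unit vectors on which every polynomial of degree at most $\ell$ has the same average as on the sphere. By \cite[Theorem 1]{brv}, there is a constant $c_q$ such that an $\ell$-design of $M$ points in $\R^q$ exists whenever $M\geq c_q\ell^{q-1}$. Let $r$ be the largest positive integer with $c_q(2r-1)^{q-1}\leq M$. If $\gamma_q$ is large enough, the assumption on $M$ ensures that $r$ exists and $r\geq2$. Let the rows $\theta_a^\top$ of $\Theta$ form a $(2r-1)$-design. Then $\Theta^\top\Theta=(M/q)I$, so $\Theta$ has rank $q$.

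Let $\theta$ be uniform on the sphere and let $e$ be a unit vector. The variable $\tau=e^\top\theta$ has density proportional to $(1-\tau^2)^{(q-3)/2}$. Let $P_r$ be the orthogonal polynomial of degree $r$ for this density, and let $\kappa<1$ be its largest zero. This is a Jacobi polynomial with fixed parameters, so $1-\kappa=O(r^{-2})$ \cite[Section 8.1]{szego}. This gives the stated bound on $\kappa$ for large enough $\gamma_q$.

Let $\varphi(\tau)$ be the multiple of $(P_r(\tau)/(\tau-\kappa))^2$ with $\mathbb E\,\varphi(\tau)=1$. It is a nonnegative polynomial of degree $2r-2$. Since $P_r$ is orthogonal to all polynomials of lower degree, $\mathbb E[(\tau-\kappa)\varphi(\tau)]=0$. By rotational symmetry about $e$, it follows that $\mathbb E[\varphi(e^\top\theta)\theta]=\kappa e$. Define $W_{ab}=\varphi(\theta_a^\top R\theta_b)/M$, which is symmetric and nonnegative. The design property with $e=R\theta_a$ gives $\sum_bW_{ab}=1$ and $\sum_bW_{ab}\theta_b=\kappa R\theta_a$.
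\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Consider the networks \eqref{dyn} built from $s$ types with $m$ coupling outputs, under arbitrary admissible switching, and the rates of Definition \ref{def}.
\begin{enumerate}
\item[(a)] $\rd=\rc$, and this number is the infimum of the rates of certificates \eqref{pair}.
\item[(b)] $\rc\leq\rs\leq\sqrt{2m}\,\rc$.
\item[(c)] If $m=1$ or $s=1$, then $\rs=\rd=\rc$. Every larger rate is achieved by linear gains which each subsystem computes from $(A_i,B_i,F_i,C_i,d_i)$ alone. In particular, \eqref{lmi} is feasible for some $\rho<1$ if and only if centralized controllers achieve some rate below one.
\item[(d)] Let $m=1$ or $s=1$, and let $q=m+2\max_in_i$. There are a type $i$ and a constant $\gamma$, the latter depending only on $q$, with the following property. Let $0<\rho<\rs$, and let a network contain $M$ subsystems of type $i$, where $\kappa_M=1-\gamma M^{-2/(q-1)}>0$. Then, for every centralized controller, there are an initial state, admissible weights and $c_0>0$ such that
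\[
|x(t)|\geq c_0(\kappa_M\rho)^t\quad\text{for all }t\geq0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas \ref{lem:pair} and \ref{lem:cert} and the inequality $\rc\leq\rd$.

In (b), the first inequality follows from Lemma \ref{lem:lmi}. For the second, let $0<\rho<\rs$ and $\rho'>\rc$. Apply the laws of a certificate of rate $\rho'$ to the columns of \eqref{aux}, with $\kappa=1/\sqrt{2m}$ and $\nu(Z(0))>0$. By Lemma \ref{lem:dual}, symmetric matrices $R(t)$ with $\|\kappa R(t)\|_F\leq1$ can be chosen so that $\nu(Z(t))\geq(\kappa\rho)^t\nu(Z(0))$. By the second claim of Lemma \ref{lem:pair}, $Z(t)=O((\rho')^t)$. Hence $\kappa\rho\leq\rho'$, which proves (b).

If $m=1$, then $N=0$, and a solution of each inequality in \eqref{lmi} can be scaled so that $S=1$. The inequalities then share no variables. Thus, if $m=1$ or $s=1$, they can be solved separately for each type, and there is a type $i$ whose inequality alone is infeasible for all $0<\rho<\rs$.

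To prove (d), apply Lemma \ref{lem:dual} to this type alone, with orthogonal $R$. Take $\kappa$ and $\Theta$ from Lemma \ref{lem:design} in dimension $q_i\leq q$. With $\gamma=\max\{\gamma_3,\dots,\gamma_q\}$, we have $\kappa\geq\kappa_M$. Disconnect all other subsystems, and collect the states of the $M$ given ones in $X=[x_1\cdots x_M]$. For each matrix $W$ of Lemma \ref{lem:design}, the weights $l_{ab}=d_iW_{ab}$ are admissible and give
\[
X^+=\bar A_iX+B_i[u_1\cdots u_M]+\bar F_iC_iXW.
\]
Therefore $Z=X\Theta$ obeys \eqref{aux} with $U=[u_1\cdots u_M]\Theta$. Since $\Theta$ has full column rank, we can choose $X(0)$ with $\nu(Z(0))>0$. The input $u(t)$ does not depend on the weights at time $t$, so we can choose $R(t)$ recursively by Lemma \ref{lem:dual}. Then $\nu(X(t)\Theta)\geq(\kappa\rho)^t\nu(Z(0))$. The left side is at most a constant times $|x(t)|$, which proves (d).

Letting $M\to\infty$ and $\rho\to\rs$ in (d) gives $\rc\geq\rs$. Together with (a), (b) and Lemma \ref{lem:lmi}, this proves (c).
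\end{proof}

Note that (d) needs no uniformity in the network size. If $m=1$ or $s=1$ and $\rs>1$, there is a single finite network which no centralized controller stabilizes under all admissible switching.

One may also let the centralized controller see the present graph. The only additional information that a subsystem then needs is its own coupling input, which in a microgrid is the net line current.

\begin{corollary}\label{cor}
Assume that the rate $\rho$ is achieved by centralized controllers in which $u(t)$ may also depend on the weights at time $t$. Then every $\rho'>\rho$ is achieved by static laws $u_a=\tilde k_a(A_ax_a+F_av_a)$, where $\tilde k_1,\dots,\tilde k_s$ are the same in all networks. These laws can be taken linear if $m=1$ or $s=1$.
\end{corollary}

\begin{proof}
Consider new types with the same degree bounds, state $(x,\tilde x)$ and dynamics
\[
x^+=\tilde x+B_iu,\qquad\tilde x^+=A_ix+F_iv,\qquad y=C_ix.
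\]
They satisfy $x(t+2)=A_ix(t)+B_iu(t+1)+F_iv(t)$, and a centralized controller in the sense of Section 2 may use the weights at time $t$ to choose $u(t+1)$. Set $u(0)=0$ and run the given controller separately on the even and odd subsequences of $x$. Since the degrees are bounded, $|\tilde x(t+1)|$ is at most a network-independent multiple of $|x(t)|$. Hence the new types admit the centralized rate $\sqrt\rho$.

By Lemmas \ref{lem:pair} and \ref{lem:cert}, they satisfy \eqref{lyap} with the factor $\rho'$ in place of $\rho^2$. If $m=1$ or $s=1$, the $V_i$ can be taken quadratic by Theorem \ref{main}(c) and Lemma \ref{lem:lmi}. Define the squared norms $V_i'(x)=\min_{\tilde x}V_i(x,\tilde x)$ and $V_i''(\tilde x)=\min_xV_i(x,\tilde x)$. Apply \eqref{lyap} first to any network with the minimizing $\tilde x_a$, and then to one isolated subsystem with the minimizing $x$. This gives
\[
\sum_ad_aV_a''(A_ax_a+F_av_a)\leq\rho'\sum_ad_aV_a'(x_a),\qquad\min_uV_i'(\tilde x+B_iu)\leq\rho'V_i''(\tilde x).
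\]
Let $\tilde k_i(\tilde x)$ be a minimizing $u$, which is linear in $\tilde x$ if $V_i$ is quadratic. Under these laws, the original network satisfies $\sum_ad_aV_a'(x_a^+)\leq(\rho')^2\sum_ad_aV_a'(x_a)$.
\end{proof}

Finally, we relate \eqref{lmi} to passivity. For $N=0$, a Schur complement shows that \eqref{lmi} is a weighted norm bound on the matrix $\left[\begin{smallmatrix}\bar A_i+B_iK_i&\bar F_i\\C_i&0\end{smallmatrix}\right]$. With $V_i(x)=x^\top E_i^{-1}x$, this bound reads
\begin{equation}\label{pass}
V_i(x^+)-\rho^2V_i(x)<|w|_{S^{-1}}^2-|y|_{S^{-1}}^2=\frac{2}{d_i}\,v^\top S^{-1}\Big(y+\frac{v}{2d_i}\Big)
\end{equation}
for all $(x,w)\neq0$. It is thus a weighted strict passivity condition for the virtual output $y+v/(2d_i)$.

The main theorem of \cite{aml} imposes strict passivity for the virtual output $y+D_iv$, where $D_i$ is diagonal. Each entry of $D_i$ is at most the reciprocal 1-norm of the corresponding row of the matrix mapping $x$ to $v$. Regard every subsystem as its own type, with $d_i>0$ its weighted degree. Assume that all rows of all $C_i$ have 1-norm at least one, as happens when the outputs are state coordinates. Then $D_i\preceq I/(2d_i)$, so the supply is at most $\frac{d_i}{2}(|w|^2-|y|^2)$. Adding $\epsilon(|w|^2-|y|^2)$ for small $\epsilon>0$ makes the inequality strict, because the dissipation rate absorbs $\epsilon|y|^2$. After rescaling $V_i$, we obtain \eqref{pass} with $S=I$ and some $\rho<1$. Under this normalization, Lemma \ref{lem:lmi} therefore contains the theorem of \cite{aml} for nonnegative weights. Similarly, substituting $v=d_i(w-y)$ and using Young's inequality bounds each of the four supply rates in \cite[Theorem 2]{mal} by a positive multiple of the one in \eqref{pass}, for a suitable $S$.

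\section{Analytical Examples}

We first consider the discrete-time DC microgrid model of \cite{aml}. Its coupling output is the voltage, so $m=1$, and $d_i$ bounds the total conductance of the lines attached to a unit. Each unit has three states and solves one inequality \eqref{lmi} of size seven, using no data from its neighbours. By Theorem \ref{main}(c), no central coordinator with access to all states and past topologies can guarantee a better size-independent rate under arbitrary admissible reconfiguration. By Theorem \ref{main}(d), in a grid with $M$ units of the limiting type, the coordinator can reduce the rate by a fraction of at most $O(M^{-1/3})$. The implied constant does not depend on the electrical parameters.

The second example shows the effect of the multiplier $N$. Consider one controllable type with $m=2$ and an input delay of $\ell$ steps stored in the state,
\[
y(t+1)=A_0y(t)+v(t)+u(t-\ell),\qquad A_0=\begin{bmatrix}0&-\omega\\ \omega&0\end{bmatrix},\quad0<\omega<1.
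\]
Under $u=0$, after $\ell$ steps the outputs evolve with the matrix $\mathcal A=I\otimes A_0-L\otimes I$, where $L$ is the Laplacian. Since $\mathcal A^\top\mathcal A=\omega^2I+L^2\otimes I$ and $\|L\|\leq2d$, we have $\rc\leq\sqrt{\omega^2+4d^2}$. By Theorem \ref{main}(c), \eqref{lmi} is feasible with some $\rho<1$ whenever $d<\frac12\sqrt{1-\omega^2}$, for every $\ell$.

On the other hand, the conditions of \cite{aml} and \cite[Theorem 2]{mal} imply the nonstrict form of \eqref{pass} with $\rho=1$. From the zero state, this gives $\sum_{t\leq\ell}|y(t)|_{S^{-1}}^2\leq\sum_{t\leq\ell}|w(t)|_{S^{-1}}^2$, also for complex signals. Up to time $\ell$ the feedback has no effect on $y$, and $y^+=(A_0-dI)y+dw$. Let $e$ be an eigenvector of $A_0-dI$ with eigenvalue $\lambda$, so that $|\lambda|=\sqrt{\omega^2+d^2}$. The input $w(t)=(\lambda/|\lambda|)^te$ yields
\[
|y(t)|_{S^{-1}}=d\,(1+|\lambda|+\dots+|\lambda|^{t-1})\,|e|_{S^{-1}}.
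\]
For $d=1-\omega^2$ we have $d+|\lambda|>1$, so the inequality fails for large $\ell$, whatever $S$ and the gain are. Then \eqref{pass} also fails for all larger $d$, since $v^\top S^{-1}(y+v/(2d))$ is nonincreasing in $d$. The degree tolerated by \eqref{lmi} thus exceeds that of the earlier conditions by a factor of at least $1/(2\sqrt{1-\omega^2})$, which is unbounded as $\omega\to1$.

The last example shows that Theorem \ref{main}(c) does not extend to heterogeneous subsystems with vector outputs. Take one type for each sign vector $\varepsilon\in\{-1,1\}^m$ and each coordinate vector $e_j$, with $A=F=\varepsilon e_j^\top$, $C=I$, $d=1$ and no input. Then $x^+=\varepsilon e_j^\top w$, so the squared maximum norm is a certificate of rate one and $\rc\leq1$. The first diagonal block of \eqref{lmi} gives $E\succ S_{jj}\varepsilon\varepsilon^\top$, and its last two block rows and columns give $\rho^2S\succ E$. Hence $\rho^2>S_{jj}\,\varepsilon^\top S^{-1}\varepsilon$. Averaging over $\varepsilon$ and $j$ yields
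\[
\rho^2>\frac1m\operatorname{trace}(S)\operatorname{trace}(S^{-1})\geq m.
\]
Thus $\rs\geq\sqrt m$, and the factor in Theorem \ref{main}(b) is optimal up to $\sqrt2$.

\section{Conclusions}

For finitely many types of linear subsystems on arbitrarily switching undirected graphs with bounded weighted degrees, static decentralized feedback has the same optimal size-independent rate as centralized control. With scalar coupling outputs or identical subsystems, local semidefinite programs compute this rate and yield linear gains approaching it. In the remaining case, their worst-case loss lies between $\sqrt m$ and $\sqrt{2m}$, and an efficient construction of near-optimal piecewise linear laws remains open. Other open questions are the sharp dependence on the network size in Theorem \ref{main}(d), and converse results under dwell-time constraints or directed switching.

\end{document}
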